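\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\wbar}{\overline{\mathbf{w}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptions}{Assumptions}

\title{A Short Proof of the Implicit Bias of Gradient Descent\\ on Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

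\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Gunasekar, Lee, Soudry and Srebro that gradient descent on a full width linear convolutional network of depth $L$ selects a stationary point of the $\ell_{2/L}$ margin problem in the frequency domain, and the global optimum when $L=2$. The hard case, $L=2$, follows from a symmetry: exchanging the two layers gives a second solution of the linear recursion that the weights obey. The original assumption that the Fourier phases converge is not needed.
\end{abstract}

\section{Introduction}

When many predictors fit the training data, the optimization algorithm decides which one is learned. For linear classification of separable data, gradient descent picks the $\ell_2$ maximum margin direction \citep{soudry}. \citet{glss} showed that the choice depends on how the predictor is parameterized. Fully connected linear networks keep the $\ell_2$ bias. Full width convolutional networks of depth $L$ lead instead to a stationary point of the margin problem for the $\ell_{2/L}$ penalty on the Fourier coefficients. For $L=2$ this problem is convex, and the limit is its global minimizer.

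The difficulty of their theorem lies at depth two. The limit direction of the parameters satisfies a first order condition, and for $L>2$ a line of algebra turns that condition into the result. For $L=2$ the dual certificate must also be bounded at the frequencies that vanish in the limit. The first order condition says nothing there, and it can hold at suboptimal points \citep{vardi}. The original proof follows each such frequency along the trajectory. It assumes that the phase of the predictor converges, argues that the magnitudes of the two layers become asymptotically equal, controls the angle between the predictor and the gradient, and then compares auxiliary sequences for pairs of frequencies.

We replace this analysis by one observation. At a fixed frequency, the two layers satisfy a linear recursion in $\bC^2$, and so do the same two layers taken in the opposite order. If their initial magnitudes differ, these two solutions form a basis. Hence \emph{no solution of the recursion grows faster than the weights}. We may therefore bound the growth of the weights from below using a solution whose phase we choose ourselves, and this takes one inequality. The dual bound follows, and the phases of the actual weights never enter.

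The closest later work is by \citet{yun}, who treat gradient flow on orthogonally decomposable networks and show that at depth two the weights align with top singular vectors. They require one layer to start smaller than the others at every frequency. Using this and the convergence theory of \citet{lyu} and \citet{ji}, they remove the convergence assumptions on the loss and the parameters, and keep the one on the gradients. \citet{lawrence} extend the theorem to finite groups, through \citep{yun} for abelian groups and for $L>2$ in general. \citet{chizat} prove global optimality of the limit for infinitely wide two-layer networks whose initial neurons cover all directions; our basis of solutions does a similar job for one neuron per frequency. From \citep{glss} we keep the Fourier diagonalization, the idea of summing the updates to get the first order condition, the algebra for fully connected networks and for $L>2$, and the plan of comparing growth rates. The determinant of our basis is the imbalance between the layers, a familiar quantity \citep{glss,du,yun}. To our knowledge, the argument by exchange of layers is new.

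Like the original theorem, the results here identify the limit direction on the assumption that it exists. We prove the theorem for discrete gradient descent and use no earlier result on implicit bias.

\paragraph{Notation}
Vectors in $\R^D$ are indexed by $d=0,\dots,D-1$, modulo $D$. The unitary Fourier transform is $\hat\bz[d]=D^{-1/2}\sum_k\bz[k]e^{-2\pi ikd/D}$, and $a^*$ is the conjugate of $a\in\bC$. For real vectors, Parseval's identity reads $\ip{\bz}{\bv}=\sum_d\hat\bz[d]\hat\bv[d]^*$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\bz}_p=(\sum_d|\bz[d]|^p)^{1/p}$ for $p>0$. ``Almost all'' refers to Lebesgue measure.

\section{Multi-layer Linear Networks}

A linear network with parameters $\bw=(\bw_1,\dots,\bw_L)$ computes $\bx\mapsto\ip{\bx}{\cP(\bw)}$ for a predictor $\cP(\bw)\in\R^D$. In both architectures below, $\cP$ is a homogeneous polynomial map of degree $L$. We write $\nabla\cP(\bw)\bz$ for the gradient of $\bw\mapsto\ip{\bz}{\cP(\bw)}$.

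\medskip\noindent\textbf{Linear fully connected network}\quad
The layers are matrices $\bw_l\in\R^{D_{l-1}\times D_l}$ with $D_0=D$ and $D_L=1$, and $\cP(\bw)=\bw_1\cdots\bw_L$.

\medskip\noindent\textbf{Linear convolutional network}\quad
The layers are vectors $\bw_l\in\R^D$, and $\cP$ is defined by
\[
\ip{\bx}{\cP(\bw)}=\ip{(\cdots(\bx\star\bw_1)\cdots)\star\bw_{L-1}}{\bw_L},
\qquad
(\bx\star\bv)[d]=\frac1{\sqrt D}\sum_k\bv[k]\,\bx[d+k].
\]

\noindent\textbf{Separable linear classification}\quad
We absorb each label $y_n\in\{\pm1\}$ into its feature vector, so that a dataset is a list $\bx_1,\dots,\bx_N\in\R^D$ and the margin of $\bb$ is $\min_n\ip{\bx_n}{\bb}$. The exponential loss is $\cL(\bb)=\sum_ne^{-\ip{\bx_n}{\bb}}$. Let $\bw^{(t)}$ be the iterates of gradient descent on $\cL_{\cP}=\cL\circ\cP$ with step sizes $\eta_t>0$. Put $\bb^{(t)}=\cP(\bw^{(t)})$ and $\bz^{(t)}=-\nabla\cL(\bb^{(t)})$, and normalize by the loss:
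\[
q^{(t)}_n=\frac{e^{-\ip{\bx_n}{\bb^{(t)}}}}{\cL(\bb^{(t)})},\qquad
\bzeta^{(t)}=\sum_nq^{(t)}_n\bx_n,\qquad
h_t=\eta_t\cL(\bb^{(t)}).
\]
Then $\bzeta^{(t)}$ is a convex combination of the data, $h_t\bzeta^{(t)}=\eta_t\bz^{(t)}$, and the update is
\begin{equation}\label{eq:gd}
\bw^{(t+1)}=\bw^{(t)}+h_t\,\nabla\cP(\bw^{(t)})\,\bzeta^{(t)}.
\end{equation}

\section{Main Results}

The standing hypotheses are those of \citep{glss}.

\begin{assumptions}\leavevmode
\begin{enumerate}
\item The loss $\cL(\bb^{(t)})$ tends to $0$.
\item The limit $\wbar=\lim_t\bw^{(t)}/\norm{\bw^{(t)}}$ exists, and its predictor has margin $\gamma:=\min_n\ip{\bx_n}{\cP(\wbar)}>0$.
\item The limit of $\bz^{(t)}/\norm{\bz^{(t)}}$ exists.
\end{enumerate}
\end{assumptions}

By homogeneity, $\bb^{(t)}/\norm{\bb^{(t)}}\to\bb^\infty/\norm{\bb^\infty}$, where
\[
\bb^\infty:=\cP(\wbar)/\gamma
\]
has margin one. Its \emph{support vectors} are the $\bx_n$ with $\ip{\bx_n}{\bb^\infty}=1$. The next three statements contain Theorems 1, 2 and 2a of \citep{glss}, in that order.

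\begin{theorem}[Fully connected networks]\label{thm:full}
For a fully connected network of any depth, Assumptions 1 and 2 imply that $\bb^\infty$ is the unique minimizer of $\norm{\bb}$ subject to $\ip{\bx_n}{\bb}\ge1$ for all $n$.
\end{theorem}

For convolutional networks the relevant problem, with $p=2/L$, is
\begin{equation}\label{eq:problem}
\min_{\bb\in\R^D}\ \norm{\hat\bb}_p\quad\text{subject to}\quad\ip{\bx_n}{\bb}\ge1\ \text{ for all }n.
\end{equation}

\begin{theorem}[Convolutional networks of depth two]\label{thm:two}
Let $L=2$, and suppose that either
\begin{enumerate}
\item[(i)] $\eta_t\norm{\nabla^2\cL_{\cP}(\bw^{(t)})}_{\mathrm{op}}<1$ for all $t$, or
\item[(ii)] $(\eta_t)$ is a bounded sequence fixed in advance.
\end{enumerate}
For almost all datasets and almost all initializations, Assumptions 1--3 imply that $\bb^\infty$ is the unique solution of \eqref{eq:problem} with $p=1$.
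\end{theorem}

The step size condition in \citep{glss} is stated in words, in terms of the local Lipschitz constant. Case (i) covers its usual meaning, $\eta_t<1/K_t$ for a Lipschitz constant $K_t$ of $\nabla\cL_{\cP}$ near $\bw^{(t)}$, and it allows adaptive and unbounded steps. Case (ii) covers every prescribed bounded schedule, with no smallness condition. The further hypothesis in \citep{glss} that the phases of $\hat\bb^{(t)}$ converge has been dropped.

\begin{theorem}[Convolutional networks of any depth]\label{thm:any}
For $L\ne2$, Assumptions 1 and 2 imply that $\bb^\infty$ is a first order stationary point of \eqref{eq:problem} with $p=2/L$. For $L=2$ the same holds under the conditions of Theorem~\ref{thm:two}.
\end{theorem}

Stationarity has the meaning spelled out in \citep[Section 3]{glss}. For $p\ge1$ the problem is convex, and the stationary points are the minimizers. For $p<1$, a feasible $\bb$ is stationary if there are $\alpha_n\ge0$, vanishing unless $\ip{\bx_n}{\bb}=1$, such that
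\begin{equation}\label{eq:stationary}
\sum_n\alpha_n\hat\bx_n[d]=p\,|\hat\bb[d]|^{p-2}\,\hat\bb[d]\qquad\text{whenever }\hat\bb[d]\ne0.
\end{equation}

The convolutional structure enters through the convolution theorem, in the following form.

\begin{lemma}\label{lem:fourier}
For a convolutional network, the Fourier coefficients at frequency $d$ of $\cP(\bw)$ and of the $l$th layer of $\nabla\cP(\bw)\bz$ are, respectively,
\[
\prod_k\hat\bw_k[d]\qquad\text{and}\qquad\hat\bz[d]\prod_{k\ne l}\hat\bw_k[d]^*.
\]
\end{lemma}

The next two sections state the two tools we need. Theorem~\ref{thm:full} is proved in Appendix~\ref{app:full}, and Lemma~\ref{lem:fourier} and Theorems~\ref{thm:two}--\ref{thm:any} in Appendix~\ref{app:conv}.

\section{Understanding the Limit in the Parameter Space}

The first tool uses only homogeneity. It comes from averaging the updates (Appendix~\ref{app:hom}).

\begin{lemma}[Homogeneous parameterizations]\label{lem:kkt}
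Let $\cP$ be a homogeneous polynomial map of degree $\nu\ge1$. Under Assumptions 1 and 2, some convex combination $\bzeta$ of the support vectors satisfies
\begin{equation}\label{eq:kkt}
\nabla\cP(\wbar)\,\bzeta=\nu\gamma\,\wbar.
\end{equation}
If Assumption 3 also holds, then $\bzeta^{(t)}\to\bzeta$.
\end{lemma}

Equation \eqref{eq:kkt} says that $\gamma^{-1/\nu}\wbar$ is a KKT point for minimizing $\norm{\bw}^2$ subject to $\ip{\bx_n}{\cP(\bw)}\ge1$. It thus also gives Theorem 4 of \citep{glss}, for all datasets, initializations and step sizes.

\section{Understanding Gradient Descent at a Single Frequency}

Let $L=2$ and fix $d$. By \eqref{eq:gd} and Lemma~\ref{lem:fourier}, the coefficients $a_t=\hat\bw^{(t)}_1[d]$ and $b_t=\hat\bw^{(t)}_2[d]$ satisfy
\begin{equation}\label{eq:rec}
a_{t+1}=a_t+c_tb_t^*,\qquad b_{t+1}=b_t+c_ta_t^*,
\end{equation}
with $c_t=h_t\hat\bzeta^{(t)}[d]=\eta_t\hat\bz^{(t)}[d]$. The $c_t$ are produced by the trajectory, but we now treat them as given numbers. Then \eqref{eq:rec} has other solutions, with which the trajectory can be compared. This gives the second tool (Appendix~\ref{app:growth}).

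\begin{lemma}[Growth of an unbalanced pair]\label{lem:growth}
Let $c_t=h_t\xi_t$, where $h_t>0$ is bounded, $\xi_t\to\xi$ in $\bC$, and $|c_t|\ne1$ for all $t$. Let $(a_t,b_t)$ solve \eqref{eq:rec} with $|a_0|\ne|b_0|$. For each $0<\mu<|\xi|$ there is $\kappa>0$ such that, for all large $t$,
\[
\norm{(a_t,b_t)}\ge\kappa\prod_{u<t}(1+\mu h_u).
\]
\end{lemma}

With time measured by the $h_t$, frequency $d$ therefore grows at rate at least $|\hat\bzeta[d]|$. By \eqref{eq:kkt}, the whole parameter vector grows at rate at most $2\gamma$. So $|\hat\bzeta[d]|\le2\gamma$ for all $d$, and $\bzeta$ certifies $\ell_1$ optimality. The hypotheses of Theorem~\ref{thm:two} on step sizes, data and initialization are used only through the following facts, checked in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:generic}
For a convolutional network of depth two, in case (i) or (ii), the following hold for almost all datasets and almost all initializations.
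\begin{enumerate}
\item[(a)] $|\hat\bw_1^{(0)}[d]|\ne|\hat\bw_2^{(0)}[d]|$ for all $d$.
\item[(b)] $\eta_t|\hat\bz^{(t)}[d]|\ne1$ for all $t$ and $d$, and under Assumption 1 the sequence $\eta_t\bz^{(t)}$ is bounded.
\item[(c)] Problem \eqref{eq:problem} with $p=1$ has at most one solution.
\end{enumerate}
\end{lemma}

\section{Discussion}

The proof treats all frequencies alike, whether or not they survive in the limit. It needs no asymptotics for the phases of the weights or for the ratio of the two layers, and it never compares one frequency with another.

It also shows which initializations must be excluded. Nonzero Fourier coefficients are not enough. Take $D=2$, a single data point with $\hat\bx=(2,1)$, a small constant step size $\eta$, and $\hat\bw^{(0)}_1=(1,1)$, $\hat\bw^{(0)}_2=(-1,1)$. The iterates have the form $\hat\bw_1^{(t)}=(s_t,u_t)$ and $\hat\bw_2^{(t)}=(-s_t,u_t)$, with
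\[
s_{t+1}=(1-2h_t)s_t,\qquad u_{t+1}=(1+h_t)u_t,\qquad h_t=\eta\,e^{2s_t^2-u_t^2}.
\]
So $0<s_t\le1$ and $u_t\to\infty$. Assumptions 1--3 hold and the phases are constant, yet $\hat\bb^\infty=(0,1)$, while the optimum is $(1/2,0)$. The last lemma of \citep[Appendix C]{glss} takes as given that $|\hat\bb^{(t)}[d]|\to\infty$ wherever the limiting gradient is nonzero. The example shows that such a step needs a condition like Lemma~\ref{lem:generic}(a), and Lemma~\ref{lem:growth} supplies the growth that the theorem requires.

Assumption 3 is now used only at depth two. Whether it can be removed there, a question raised for gradient flow in \citep{yun}, is not addressed by our argument.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix~\ref{app:hom} derives the first order condition. Appendices~\ref{app:full} and~\ref{app:conv} apply it to the two architectures. Appendix~\ref{app:generic} deals with step sizes and null sets, using two standard facts stated in Appendix~\ref{app:background}.

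\section{Homogeneous Parameterizations: Proof of Lemma~\ref{lem:kkt}}\label{app:hom}

Since $\cL_{\cP}$ is positive and continuous, Assumption 1 forces $g_t:=\norm{\bw^{(t)}}\to\infty$. Discarding finitely many iterates, we may assume $g_t>0$. If $\bx_m$ is a support vector and $\bx_n$ is not, then
\begin{equation}\label{eq:q}
q_n^{(t)}\le e^{-\ip{\bx_n-\bx_m}{\bb^{(t)}}}
=\exp\Big(-g_t^\nu\big(\ip{\bx_n}{\cP(\wbar)}-\gamma+o(1)\big)\Big)\to0.
\end{equation}

Put $s_t=h_tg_t^{\nu-1}$. As $\nabla\cP$ is homogeneous of degree $\nu-1$ and $\bzeta^{(t)}$ is bounded, \eqref{eq:gd} reads
\[
\bw^{(t+1)}-\bw^{(t)}=s_t\big(\nabla\cP(\wbar)\bzeta^{(t)}+o(1)\big).
\]
The iterates are unbounded, so $S_t:=\sum_{u<t}s_u\to\infty$. Summing and dividing by $S_t$ gives
\[
\frac{\bw^{(t)}}{S_t}=\nabla\cP(\wbar)\Big(\frac1{S_t}\sum_{u<t}s_u\bzeta^{(u)}\Big)+o(1).
\]
Let $\bzeta$ be a limit point of the averages in parentheses. By \eqref{eq:q}, it is a convex combination of support vectors. Along the corresponding subsequence the left side converges, necessarily to a multiple of $\wbar$. By Euler's identity the multiple is $\ip{\wbar}{\nabla\cP(\wbar)\bzeta}=\nu\ip{\bzeta}{\cP(\wbar)}=\nu\gamma$. This proves \eqref{eq:kkt}.

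Under Assumption 3, $\bzeta^{(t)}/\norm{\bzeta^{(t)}}$ tends to some $\mathbf e$, and \eqref{eq:q} gives
\[
\norm{\bzeta^{(t)}}\big(\ip{\mathbf e}{\cP(\wbar)}+o(1)\big)=\ip{\bzeta^{(t)}}{\cP(\wbar)}\to\gamma>0.
\]
Since $\norm{\bzeta^{(t)}}$ is bounded, $\ip{\mathbf e}{\cP(\wbar)}\neq0$, and so $\norm{\bzeta^{(t)}}$ converges. Thus $\bzeta^{(t)}$ converges, and its limit equals the limit $\bzeta$ of its averages. \qed

\section{Linear Fully Connected Networks: Proof of Theorem~\ref{thm:full}}\label{app:full}

Let $\bv=\wbar_2\cdots\wbar_L$, with $\bv=1$ if $L=1$. The first layer of \eqref{eq:kkt} is $\bzeta\bv^\top=L\gamma\,\wbar_1$. Multiplying on the right by $\bv$ gives $\norm{\bv}^2\bzeta=L\gamma^2\bb^\infty$. So $\bb^\infty$ is feasible and is a nonnegative combination of its support vectors. These are the KKT conditions for minimizing the strictly convex function $\norm{\bb}^2$ under the margin constraints. \qed

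\section{Linear Convolutional Networks: Proofs of Theorems~\ref{thm:two}--\ref{thm:any}}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:fourier}}

Substituting the definition of $\star$ into the Fourier transform gives $\hat{\bz\star\bv}[d]=\hat\bz[d]\hat\bv[d]^*$. By Parseval,
\[
\ip{\bz}{\cP(\bw)}=\sum_d\hat\bz[d]\prod_k\hat\bw_k[d]^*.
\]
Both expressions in the lemma are conjugated by $d\mapsto-d$, so they are transforms of real vectors. The two claims follow by reading the sum as an inner product with $\bz$ and with $\bw_l$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Multiplying all $a_t$ and all $\xi_t$ by the same unit complex number preserves \eqref{eq:rec}, so we may assume $\xi>0$.

\paragraph{No solution outgrows the given one.}
Recursion \eqref{eq:rec} says that $(a_t,b_t^*)^\top$ solves the complex linear system
\[
\bv_{t+1}=\begin{pmatrix}1&c_t\\c_t^*&1\end{pmatrix}\bv_t.
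\]
Since \eqref{eq:rec} is symmetric in $a$ and $b$, so does $(b_t,a_t^*)^\top$. At $t=0$ these two vectors have determinant $|a_0|^2-|b_0|^2\ne0$, so every solution of the system is a fixed linear combination of the two. Both have norm $\norm{(a_t,b_t)}$. Hence, for every solution $(A_t,B_t)$ of \eqref{eq:rec}, there is a constant $C$ with
\begin{equation}\label{eq:dominate}
\norm{(A_t,B_t)}\le C\,\norm{(a_t,b_t)}\qquad\text{for all }t.
\end{equation}

\paragraph{Some solution grows fast.}
The numbers $\mu_t:=\Re\xi_t-h_t|\xi_t^2-\xi^2|$ tend to $\xi$. Fix $T$ with $\mu_t\ge\mu$ for $t\ge T$. The matrices above are invertible because $|c_t|\ne1$, so \eqref{eq:rec} has a solution with $A_T=B_T=1$. Put $r_t=\Re(A_tB_t)$ and $m_t=|A_t|^2+|B_t|^2\ge2|A_tB_t|$. Multiplying the two equations of \eqref{eq:rec} gives
\[
A_{t+1}B_{t+1}=A_tB_t+h_t\xi_t\,m_t+h_t^2\xi_t^2\,(A_tB_t)^*.
\]
Write $\xi_t^2=\xi^2+(\xi_t^2-\xi^2)$ and take real parts. If $t\ge T$ and $r_t\ge0$, we get
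\[
r_{t+1}\ \ge\ (1+\xi^2h_t^2)\,r_t+\mu_th_t\,m_t\ \ge\ (1+\mu h_t)^2\,r_t.
\]
As $r_T=1$, induction gives $m_t\ge r_t\ge\prod_{T\le u<t}(1+\mu h_u)^2$ for $t\ge T$. With \eqref{eq:dominate}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Take a dataset and an initialization as in Lemma~\ref{lem:generic}, and let $\bzeta=\lim_t\bzeta^{(t)}$ be given by Lemma~\ref{lem:kkt}. Since $h_t\bzeta^{(t)}=\eta_t\bz^{(t)}$ is bounded and $\bzeta\ne0$, we have $H:=\sup_th_t<\infty$.

We claim that $|\hat\bzeta[d]|\le2\gamma$ for every $d$. If not, choose $2\gamma<\lambda<\mu<|\hat\bzeta[d]|$. As $\nabla\cP$ is linear in $\bw$, \eqref{eq:kkt} gives $\norm{\nabla\cP(\bw^{(t)})\bzeta^{(t)}}/\norm{\bw^{(t)}}\to2\gamma$. By \eqref{eq:gd}, eventually $\norm{\bw^{(t+1)}}\le(1+\lambda h_t)\norm{\bw^{(t)}}$. Combining this with Lemma~\ref{lem:growth} at frequency $d$ and Parseval, we find $\kappa,C>0$ such that, for large $t$,
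\[
\kappa\prod_{u<t}(1+\mu h_u)\ \le\ \norm{\bw^{(t)}}\ \le\ C\prod_{u<t}(1+\lambda h_u).
\]
Since $\norm{\bw^{(t)}}\to\infty$, the upper bound forces $\sum_uh_u=\infty$. But $\frac{1+\mu h_u}{1+\lambda h_u}\ge1+\frac{\mu-\lambda}{1+\lambda H}h_u$, so the ratio of the two products is unbounded. This contradiction proves the claim.

Now let $\bb$ be feasible. Then $\ip{\bzeta}{\bb}\ge1$, because $\bzeta$ is a convex combination of the data. By Lemma~\ref{lem:fourier}, Parseval and the claim,
\[
2\gamma\norm{\hat\bb^\infty}_1
=2\sum_d|\hat{\wbar}_1[d]|\,|\hat{\wbar}_2[d]|
\ \le\ \norm{\wbar}^2=1\ \le\ \ip{\bzeta}{\bb}\ \le\ 2\gamma\norm{\hat\bb}_1.
\]
So $\bb^\infty$ is a minimizer, and by Lemma~\ref{lem:generic}(c) it is the only one. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

The case $L=1$ is Theorem~\ref{thm:full} with Parseval, and $L=2$ is Theorem~\ref{thm:two}. Let $L>2$ and fix $d$ with $\hat\bb^\infty[d]\ne0$. Put $a_l=\hat{\wbar}_l[d]$ and $\rho=\prod_la_l=\gamma\hat\bb^\infty[d]$. By Lemma~\ref{lem:fourier}, equation \eqref{eq:kkt} reads $\hat\bzeta[d]\prod_{k\ne l}a_k^*=L\gamma a_l$. Multiplying by $a_l^*$ gives $\hat\bzeta[d]\rho^*=L\gamma|a_l|^2$. The $|a_l|^2$ are therefore all equal, with common value $|\rho|^{2/L}=|\rho|^p$. Hence
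\[
\hat\bzeta[d]=L\gamma\,|\rho|^{p-2}\rho=L\gamma^p\,|\hat\bb^\infty[d]|^{p-2}\,\hat\bb^\infty[d].
\]
This is \eqref{eq:stationary}, with the $\alpha_n$ equal to the convex weights of $\bzeta$ times $p/(L\gamma^p)$. \qed

\section{Step Sizes and Null Sets: Proof of Lemma~\ref{lem:generic}}\label{app:generic}

\paragraph{(a)}
Each $|\hat\bw_1[d]|^2-|\hat\bw_2[d]|^2$ is a nonzero polynomial in $\bw$, so its zero set is null.

\paragraph{(b)}
In case (i) it suffices to show $|\hat\bz[d]|\le\norm{\nabla^2\cL_{\cP}(\bw)}_{\mathrm{op}}$ for $\bz=-\nabla\cL(\cP(\bw))$, since then $\eta_t|\hat\bz^{(t)}[d]|<1$ always. Assume $\hat\bz[d]\ne0$, and set $\bv_1[k]=\cos(2\pi kd/D)$ and $\bv_2=-(\bz\star\bv_1)/|\hat\bz[d]|$. The transform of $\bv_1$ is supported on $\pm d$, so $\norm{\bv_2}=\norm{\bv_1}$. For $\bv=(\bv_1,\bv_2)$, the coefficient of $s^2$ in $\cP(\bw+s\bv)$ is $\cP(\bv)$. The chain rule and the convexity of $\cL$ therefore give
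\[
\ip{\bv}{\nabla^2\cL_{\cP}(\bw)\bv}\ \ge\ -2\ip{\bz}{\cP(\bv)}=-2\ip{\bz\star\bv_1}{\bv_2}=|\hat\bz[d]|\,\norm{\bv}^2.
\]

In case (ii), Assumption 1 gives $\eta_t\bz^{(t)}\to0$. For each $t$ and $d$, the number $1-\eta_t^2|\hat\bz^{(t)}[d]|^2$ is a real analytic function of the dataset and the initialization, and it equals $1$ when all $\bx_n=0$. The union of these countably many zero sets is null, and Fubini's theorem gives the claim.

\paragraph{(c)}
Two distinct solutions would rescale to two distinct maximizers of the margin over $K=\{\bb:\norm{\hat\bb}_1\le1\}$. Let $E$ be the set of datasets with more than one such maximizer. It is the union over $j$ of the closed sets of datasets with two maximizers at distance at least $1/j$, so it is measurable. For a fixed dataset, the function
\[
f(\bv)=\max_{\bb\in K}\min_n\ip{\bx_n+\bv}{\bb}=\max_{\bb\in K}\Big(\ip{\bv}{\bb}+\min_n\ip{\bx_n}{\bb}\Big)
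\]
is finite and convex, and every maximizer is a subgradient of $f$ at $\bv$. So for almost all $\bv$ the translated dataset $(\bx_n+\bv)_n$ lies outside $E$. By Fubini's theorem and translation invariance, $E$ is null. \qed

\section{Background Results}\label{app:background}

These two facts are used only in Appendix~\ref{app:generic}.
\begin{enumerate}
\item A real analytic function on $\R^k$ that is not identically zero has a null zero set \citep{mityagin}.
\item A finite convex function on $\R^k$ has exactly one subgradient at almost every point \citep[Theorems 25.1 and 25.5]{rockafellar}.
\end{enumerate}

\end{document}
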